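# Random Partitions Are Polynomially as Hard as Worst-Case Partitions for Deterministic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed systems commonly place their data at random. To analyze such systems, Klauck, Nanongkai, Pandurangan and Robinson proved that equality (with one-sided error) and disjointness stay hard when each input bit is handed to a random one of two players. We ask whether every hard function stays hard.

For deterministic protocols and total Boolean functions, we show that it does. Suppose that for more than half of the partitions of its input bits, $f$ has an $s$-bit protocol that is correct on all inputs. Then $f$ has a protocol of cost $O(s^{121})$ for *every* partition, whatever the input length. If only a $2^{-t}$ fraction of the partitions have $s$-bit protocols, then every partition has a protocol of cost $s^{O(1)}+O(t^4)$. Known rank inequalities give a bound exponential in $s$, and would give a polynomial one under the log-rank conjecture. Our proof is unconditional.

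We also show that the loss can be nearly quadratic. No polynomial bound holds for protocols with error, for one-way protocols, for partial functions, or for graphs partitioned by vertices.

## 1 Introduction

A lower bound in communication complexity usually depends on a well-chosen split of the input. Equality is hard when Alice holds $x$ and Bob holds $y$, and trivial when each pair $x_i,y_i$ is kept together. Systems for large-scale data place their items by hashing, so the hard split will almost never occur in them. For this reason Klauck, Nanongkai, Pandurangan and Robinson [12] based their verification lower bounds for the $k$-machine model on *random-partition* communication complexity. They showed that two classical linear lower bounds survive a random partition: the one for equality with one-sided error, and the one for disjointness with small two-sided error. Their two proofs are unrelated, and the second requires reworking Razborov's argument.

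Our aim is to find out how much of this is a general law. If a function is hard under even one partition, must it be hard under a typical one? For which kinds of protocols can random placement remove the difficulty?

**1.1 Model** Let $f:\{0,1\}^N\to\{0,1\}$ be a total function. A *partition* is a set $S\subseteq[N]$. Alice holds the bits in $S$, Bob holds the others, and both know $S$. In a *random partition*, $S$ is uniform among all $2^N$ subsets.

A deterministic protocol is a binary tree with outputs at its leaves, and its cost is its depth. We write $D_S(f)$ for the least cost of a deterministic protocol that computes $f$ on all inputs under the partition $S$. The protocol may depend on $S$ arbitrarily. Clearly
$$D_S(f)=D_{[N]\setminus S}(f),\qquad |D_S(f)-D_T(f)|\le |S\triangle T|. \tag{1}$$
The *worst-partition* complexity is $D^{\max}(f)=\max_S D_S(f)$. We compare it with the value of $D_S(f)$ for a random $S$.

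In [12] a protocol may also err, with probability taken over its coins and the partition. Following that paper, $R^{rcc\text{-}pub}_{\epsilon_0,\epsilon_1}(f)$ is the least cost of such a protocol with error at most $\epsilon_v$ on each input of value $v$.

**Notation.** Logarithms are to base 2, and $s,t\ge1$ are integers. We write $r_S(f)$ for the real rank of the communication matrix under $S$, so that $r_S(f)\le 2^{D_S(f)}$. Entropy, mutual information, relative entropy and total variation distance are denoted by $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$. We use Pinsker's inequality in the form $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The notation $\tilde O(q)$ hides a factor polylogarithmic in $q$.

**1.2 Our Results and Techniques** Table 1 summarizes the results.

**Lower Bounds for Random Partitions.** If $D_S(f)\le s$ for more than half of all $S$, then $D^{\max}(f)=O(s^{121})$ (cf. Theorem 2.1). Thus a deterministic lower bound for a total function under one partition, proved by any method, carries over to random partitions with a polynomial loss. We have not tried to optimize the exponent.

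The cheap partitions of a hard function are in fact very rare. If they form a $2^{-t}$ fraction of all partitions, then $D^{\max}(f)\le s^{O(1)}+O(t^4)$ (cf. Theorem 2.2). This gives round lower bounds for deterministic algorithms on $k$ machines when each input bit is stored on one random machine (cf. Corollary 2.1).

**Separations.** The exponent in Theorem 2.1 cannot be less than 2 (cf. Theorem 3.1). Simple examples show that no polynomial bound holds in four neighboring models (cf. Theorem 3.2). In particular, the two lower bounds of [12], which allow error, do depend on the functions they concern.

| Setting | Most partitions | Worst partition |
| --- | --- | --- |
| Deterministic, every total $f$ | $s$ | $O(s^{121})$ |
| Deterministic, some total $f$ | $\tilde O(q)$ | $\Omega(q^2)$ |
| Constant one-sided error, some total $f$ | $O(1)$ | $\Omega(n)$ |
| Deterministic, some partial $f$ | $1$ | $\Omega(n)$ |
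| Deterministic one-way, some total $f$ | $O(\log n)$ | $\Omega(n)$ |
| Deterministic, vertex partition, some problem on labeled graphs | $O(1)$ | $\Omega(n)$ |

Table 1: Two-party communication under random and worst-case partitions. The parameters $q$ and $n$ index the examples of Section 3.

**Protocols.** Every partition $X$ can be written as $S\triangle T$, where $S$ and $T$ are each uniformly random. It therefore suffices to show that cheap partitions are closed under Boolean operations, up to a polynomial loss. We derive this from a *Regrouping Theorem* for functions $g(a,b,c)$ (cf. Theorem 4.1). Suppose that $g$ is cheap across the cut $b\mid(a,c)$, and that it is cheap across $a\mid c$ for each fixed $b$. Then it is cheap across $a\mid(b,c)$.

The new players cannot run the protocol for $b\mid(a,c)$, because neither of them knows $(a,c)$. Instead they collect information about the leaf it would reach. A leaf can be *tested* by evaluating $g(a,\beta,c)$ at public sample points $\beta$ from that leaf. Suppose that $a$ and $c$ share little information and that no short conversation reveals much about the leaf. We show that one can then assemble a pair $(a^*,c^*)$ that passes many tests while depending only weakly on the sample points. We also show that no pair can pass these tests without depending strongly on the sample points. Hence some short conversation makes progress. Repeating it gives a protocol with small error, and a rank bound lets us remove the error.

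**1.3 Related Work** Best-case and worst-case partitions are classical topics; see [14, Chapter 7]. Chakrabarti, Cormode and McGregor [4] studied random partitions in connection with random-order streams. Their lower bounds, like those of [12] and the later $k$-machine bounds of [17, 18], concern specific problems. We know of no earlier polynomial relation between random and worst-case partitions that holds for all functions.

Two earlier papers come closest to ours. Cadney, Huber, Linden and Winter [3, Theorem 1] proved an inequality for Schmidt ranks, which in our notation reads
$$r_{S\cap T}(f)\le r_S(f)\,r_T(f). \tag{2}$$
Draisma, Kushilevitz and Weinreb [6] bounded the rank of a tensor in terms of the ranks of a separating family of its flattenings. Assuming a tensor version of the log-rank conjecture, they deduced that cheap protocols across such a family of cuts give a cheap multiparty protocol. Either rank bound implies that all partitions have rank $2^{O(s)}$ when most have cost $s$. The log-rank conjecture would therefore imply Theorem 2.1 with some exponent. The best published general bound that we know, cost $O(\sqrt{\text{rank}})$ [22], gives only $2^{O(s)}$. Our protocols are for two players, and we do not address the multiparty question of [6].

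Several ingredients of our proof are borrowed. Writing a fixed point as the sum of two random ones is the self-correction idea of [1]. An analogous comparison of random and maximum values is known for submodular functions [7]. Testing a function on sample points appears in [13, 11], and input distributions of bounded mutual information are studied in [11, 2]. Revealing samples until they become nearly independent is a form of correlation rounding [19]. Bounding overfitting by mutual information follows [20]. The final steps use the minimax proof of the hard-core lemma [10] and the reductions of Gavinsky and Lovett [8] and of Nisan and Wigderson [16]. The main new step is Lemma 4.1.

## 2 Lower Bounds for Random Partitions

This section transfers deterministic lower bounds from one partition to almost all of them.

THEOREM 2.1. (RANDOM VERSUS WORST PARTITION) *Let $f:\{0,1\}^N\to\{0,1\}$ be total. If $D_S(f)\le s$ for more than half of the sets $S\subseteq[N]$, then $D^{\max}(f)=O(s^{121})$. In particular, $D^{\max}(f)=O\big((\mathbb E_S D_S(f))^{121}\big)$. The implied constants are absolute.*

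We use the following lemma, which is proved in Section 4.2.

LEMMA 2.1. (CLOSURE) *If $f$ is total and $D_S(f),D_T(f)\le s$, then $D_{S\cap T}(f)=O(s^{11})$.*

*Proof of Theorem 2.1.* By (1), Lemma 2.1 also applies to differences and unions. Since $S\triangle T=(S\setminus T)\cup(T\setminus S)$, we obtain
$$D_S(f),\,D_T(f)\le s\quad\Longrightarrow\quad D_{S\triangle T}(f)=O(s^{121}). \tag{3}$$
Fix $X\subseteq[N]$. If $S$ is uniform, then so is $T=S\triangle X$. Each has cost at most $s$ with probability greater than $1/2$, so for some $S$ both do. Now apply (3). The last claim follows from Markov's inequality. ∎

THEOREM 2.2. (CHEAP PARTITIONS ARE RARE) *Let $f$ be total. If $D_S(f)\le s$ for at least a $2^{-t}$ fraction of the sets $S$, then $D^{\max}(f)\le O(s^{C})+O(t^4)$, where $C=121^2$.*

*Proof.* Identify subsets of $[N]$ with $\mathbb F_2^N$, and let $\mathcal G=\{S:D_S(f)\le s\}$. Sanders [21] proved that if $\mathcal G\subseteq\mathbb F_2^N$ has density $\alpha>0$, then $\mathcal G+\mathcal G+\mathcal G+\mathcal G$ contains a subspace $V$ of codimension $O(\log^4(2/\alpha))$. Here the codimension is $d=O(t^4)$.

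Applying (3) twice shows that every member of $V$ has cost $O(s^{C})$. The images of some $d$ unit vectors form a basis of $\mathbb F_2^N/V$, so every $X$ is within Hamming distance $d$ of $V$. The claim follows from (1). ∎

An additive term $\Omega(t)$ is necessary. Equality on two strings of $t/2$ bits costs one bit when Alice holds everything, and this happens with probability $2^{-t}$.

COROLLARY 2.1. ($k$ MACHINES) *Let $k$ be even, and let $k$ machines be pairwise connected by links carrying one bit per round in each direction. Store each input bit of a total function $f$ on one machine, chosen uniformly and independently. Suppose that for at least a $2^{-t}$ fraction of the placements, a deterministic algorithm computes $f$ on all inputs within $\rho\ge1$ rounds. Then for every $X\subseteq[N]$,*
$$D_X(f)\le (k^2\rho)^{O(1)}+O(t^4)\qquad\text{and}\qquad r_X(f)\le 2^{O(k^2\rho+t^4)}.$$

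*Proof.* Let Alice simulate the first $k/2$ machines and Bob the rest. The induced partition is uniform, and the simulation costs at most $s=k^2\rho/2+1$ bits. Theorem 2.2 gives the first bound.

For the second, repeat its proof with (2) in place of Lemma 2.1. Then $r_{S\triangle T}\le(r_Sr_T)^2$, so every member of $V$ has rank at most $2^{16s}$. Moving one bit across a partition at most doubles the rank. ∎

## 3 Separations Between Random and Worst-Case Partitions

The examples in this section share one idea. If a variable is stored in several copies, then a random partition is likely to show it to both players. What remains is the cost of checking that the copies agree.

THEOREM 3.1. (NEARLY QUADRATIC GAP) *For arbitrarily large $q$ there is a total function $f$ with $D_S(f)=\tilde O(q)$ for at least $99\%$ of the partitions and $D^{\max}(f)=\Omega(q^2)$.*

*Proof.* Call a DNF *unambiguous* if no assignment satisfies two of its terms. We use two results of Göös, Pitassi and Watson [9]. First, there is a function $h$ on $n=\mathrm{poly}(q)$ variables that has an unambiguous DNF of width $\tilde O(q)$ and decision tree depth $\Omega(q^2)$. Second, by their simulation theorem, the function
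$$F(p,y)=h(y_1[p_1],\dots,y_n[p_n])$$
has deterministic communication complexity $\Omega(q^2)$. Here Bob holds strings $y_i$ of a suitable length $\mathrm{poly}(n)$, which we take to be a power of two, and Alice holds the pointers $p_i$.

Expand each term of $h$ by specifying the pointers for its variables and the bits they point to. This gives an unambiguous DNF for $F$ of width $\tilde O(q)$ on $n'=\mathrm{poly}(q)$ variables. Make $\lceil\log(100n')\rceil$ copies of each variable. Define $f=1$ if some term of this DNF is satisfied by *all* copies of its variables. On inputs whose copies agree, $f$ equals $F$, so $D^{\max}(f)=\Omega(q^2)$.

With probability at least $0.99$, Alice holds a copy of every variable. She then forms an assignment from her first copy of each. At most one term is satisfied by this assignment, and no other term can witness $f=1$. If there is no such term, the answer is 0. Otherwise she sends the term in $\tilde O(q)$ bits, and the players check their own copies against it. ∎

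THEOREM 3.2. (OTHER MODELS) *Fix $0<\epsilon\le1/3$. For every large $n$ the following hold.*

**(a)** *Some total $f$ on $O(n\log n)$ bits has $R^{rcc\text{-}pub}_{\epsilon,0}(f)=O(1)$, and has bounded-error complexity $\Omega(n)$ under some partition.*

**(b)** *Some partial function on $O(n\log n)$ bits has deterministic cost 1 for at least a $1-\epsilon$ fraction of the partitions, and cost $\Omega(n)$ for some partition.*

**(c)** *Some total function on $O(n)$ bits has deterministic one-way cost $O(\log n)$ for at least a $1-\epsilon$ fraction of the partitions, and one-way cost at least $n$ for some partition.*

**(d)** *In the vertex-partition model of [12] with two machines, some decision problem on labeled $2n$-vertex graphs has deterministic cost $O(1)$ for at least a $1-2^{1-n}$ fraction of the partitions, and cost $\Omega(n)$ for some partition.*

*Proof.* **(a)** Store $\lceil\log(8n/\epsilon)\rceil$ copies of each bit of $x,y\in\{0,1\}^n$. Let $f=1$ if all copies agree and $\langle x,y\rangle$ is odd. Separating $x$ from $y$ gives the inner product lower bound [5].

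Under a random partition, some player misses some variable with probability at most $\epsilon/2$. In that case the players output 1. Otherwise they check their own copies for consistency, and compare their versions of $(x,y)$ by a public-coin fingerprint with error $\epsilon/2$. They output 0 if a check fails, and otherwise Alice announces the inner product. This protocol never errs on a 1-input. Negating $f$ gives the same separation with the error on the other side.

**(b)** Restrict the function in (a) to inputs whose copies agree. If Alice sees every variable, she announces the answer.

**(c)** The input consists of $n$ data bits and an address, with $O(\log\log n)$ copies of each address bit. The value is 1 if all copies agree and point to a data bit equal to 1. With probability at least $1-\epsilon$, Alice sees every address bit. She sends her version of the address, whether her copies agree, and the addressed bit if she holds it. Bob can then answer. If instead Alice holds exactly the data bits, her message must determine all of them.

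**(d)** In this model a machine knows all edges incident to its vertices. Split the vertex labels into sets $U$ and $U'$ of size $n$. Say that $G[U]$ *encodes* $x\in\{0,1\}^n$, where $x_1=0$, if its edges are exactly the pairs $uv$ with $x_u\ne x_v$. Accept if $G[U]$ encodes some $x$, $G[U']$ encodes some $y$, and $\langle x,y\rangle$ is odd. Under the partition $U\mid U'$ this problem contains inner product on $n-1$ bits.

A graph encodes a string exactly when every triple of its vertices spans an even number of edges. Some machine hosts two vertices of any given triple, and so can check it. If all checks succeed, the neighborhood of any one vertex determines the encoded string. Hence $O(1)$ bits suffice whenever the first machine hosts a vertex from each of $U$ and $U'$. ∎

## 4 Protocols and Techniques

Throughout this section and Appendix A, $g:A\times B\times C\to\{0,1\}$ is a total function on finite sets with two properties.

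**(H1)** There is a deterministic protocol $\Pi$ of cost at most $s$ for $g$ in which one player holds $b$ and the other holds $(a,c)$.

**(H2)** For each $\beta\in B$ there is a deterministic protocol $\Pi_\beta$ of cost at most $s$ for $g(\cdot,\beta,\cdot)$ in which one player holds $a$ and the other holds $c$.

In the protocols that we construct, Alice holds $a$ and Bob holds $(b,c)$. We write $(\mathbf a,\mathbf b,\mathbf c)$ for a random input and $W$ for the leaf of $\Pi$ that it reaches. Note that $H(W)\le s$.

We will use a standard fact. If $\tau$ is the transcript of a protocol with public coins $R$ between players holding $\mathbf u$ and $\mathbf v$, then
$$I(\mathbf u;\mathbf v\mid R,\tau)\le I(\mathbf u;\mathbf v). \tag{4}$$
Indeed, given the past, each message is a function of one of the two inputs. Conditioning on such a function cannot increase their mutual information.

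**4.1 A Progress Lemma** The next lemma says that the players can learn something about $W$ as long as the value of $g$ is in doubt. It is proved in Appendix A. Let $\delta=1/128$.

LEMMA 4.1. (PROGRESS LEMMA) *Consider an input distribution with $I(\mathbf a;\mathbf c)\le96s$ under which each value of $g$ has probability at least $1/16$. There is a deterministic protocol of cost $O(s^8)$ whose transcript $\tau$ satisfies $I(W;\tau)\ge2\delta^2$.*

LEMMA 4.2. (DISTRIBUTIONS OF BOUNDED INFORMATION) *For every input distribution with $I(\mathbf a;\mathbf b\mathbf c)\le6s$, some deterministic protocol of cost $O(s^9)$ computes $g$ with error at most $1/4$ under that distribution.*

*Proof.* The protocol has at most $P=8s/\delta^2$ phases. Before each phase, consider the input distribution conditioned on the transcript so far. The players stop if

(i) some value of $g$ has probability less than $1/16$, or

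(ii) the mutual information between $\mathbf a$ and $(\mathbf b,\mathbf c)$ exceeds $96s$.

Otherwise they run the protocol of Lemma 4.1 for this conditional distribution. At the end they output the more likely value of $g$.

Let $p$ be the probability that all $P$ phases are executed. The chain rule gives $s\ge H(W)\ge2\delta^2Pp$, so $p\le1/16$. By (4) for the final transcript and Markov's inequality, the players stop because of (ii) with probability at most $1/16$. Stops because of (i) contribute at most $1/16$ to the error. The total error is at most $3/16$. ∎

**4.2 The Regrouping Theorem** We now remove both the distribution and the error.

THEOREM 4.1. (REGROUPING THEOREM) *If a total function $g$ satisfies* (H1) *and* (H2), *then it has a deterministic protocol of cost $O(s^{11})$ in which Alice holds $a$ and Bob holds $(b,c)$.*

*Proof.* Let $M$ be the matrix of $g$ with rows $a$ and columns $(b,c)$. We first bound its rank, as in (2). By (H1) there are at most $2^s$ points $\beta_i$, and coefficients $\kappa_i(b)$, such that
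$$g(a,b,c)=\sum_i\kappa_i(b)\,g(a,\beta_i,c).$$
By (H2), each $g(a,\beta_i,c)$ is a sum of at most $2^s$ products $u(a)v(c)$. Hence $M$ has rank at most $r=4^s$.

We use the theorem of Nisan and Wigderson [16] in the following form (see [15, Sections 2 and 4]). Suppose a Boolean matrix has rank at most $r$, and every nonempty submatrix contains a monochromatic rectangle of relative size at least $2^{-q}$. Then the matrix has deterministic complexity $O((q+\log r)\log r)$. It suffices to verify this hypothesis with $q=O(s^{10})$.

*A protocol with small error.* Let $\pi$ be the uniform distribution on a nonempty submatrix. Let $\mathcal D$ be the compact convex set of distributions $\mu$ with $\mu\le16r\,\pi$ pointwise. Rows and columns are independent under $\pi$, so every $\mu\in\mathcal D$ satisfies
$$I_\mu(\mathbf a;\mathbf b\mathbf c)\le\mathrm{KL}(\mu\|\pi)\le\log(16r)\le6s.$$
By Lemma 4.2 and the minimax theorem, a single public-coin protocol of cost $O(s^9)$ has error at most $1/4$ under every $\mu\in\mathcal D$.

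The inputs on which this protocol errs with probability more than $1/4$ have $\pi$-measure less than $1/(16r)$. Otherwise $\pi$ conditioned on them would lie in $\mathcal D$. The majority of $O(s)$ independent runs errs with probability at most $1/(16r)$ on every other input of the submatrix. Fixing the coins gives a deterministic protocol of cost $q_0=O(s^{10})$ with error at most $1/(8r)$ under $\pi$.

*A monochromatic rectangle.* This step follows [8]. The leaves with relative error at most $1/(4r)$ have total measure at least $1/2$, so one of them has measure at least $2^{-q_0-1}$.

In that rectangle, keep the rows in which at most a $1/(2r)$ fraction of the entries differ from the output. At least half of the rows remain. Choose at most $r$ of them that span the others, and keep the columns on which all chosen rows equal the output. At least half of the columns remain. Each remaining row is now a linear combination of constant rows, and hence is constant. Keeping the rows with the more frequent constant leaves a monochromatic rectangle of measure at least $2^{-q_0-4}$. ∎

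*Proof of Lemma 2.1.* Let $a$, $c$ and $b$ be the input bits in $S\cap T$, $S\setminus T$ and $[N]\setminus S$, respectively. The protocol for $S$ gives (H1). The protocol for $T$, with the bits outside $S$ fixed, gives (H2). Apply Theorem 4.1. ∎

## 5 Conclusion

For total functions and deterministic two-way protocols that are correct on all inputs, a random partition saves at most a polynomial amount of communication. The best exponent lies between 2 and 121.

One measure from [12] remains unsettled. Its *deterministic average partition* complexity is the maximum over inputs of the average cost over partitions, whereas Theorem 2.1 takes the maximum before the average. Our proof evaluates protocols on hybrid inputs that depend on the partition, so it does not cover that measure. We do not know whether that measure is also polynomially related to $D^{\max}$, even up to factors polylogarithmic in $N$.

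## References

[1] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47(3), 1993.

[2] R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. In *RANDOM*, 2015.

[3] J. Cadney, M. Huber, N. Linden, and A. Winter. Inequalities for the ranks of quantum states. arXiv:1308.0539.

[4] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[5] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17(2), 1988.

[6] J. Draisma, E. Kushilevitz, and E. Weinreb. Partition arguments in multiparty communication complexity. arXiv:0909.5684.

[7] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4), 2011.

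[8] D. Gavinsky and S. Lovett. En route to the log-rank conjecture: new reductions and equivalent formulations. In *ICALP*, 2014.

[9] M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. *SIAM J. Comput.*, 47(6), 2018.

[10] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[11] R. Jain and S. Zhang. New bounds on classical and quantum one-way communication complexity. *Theor. Comput. Sci.*, 410(26), 2009.

[12] H. Klauck, D. Nanongkai, G. Pandurangan, and P. Robinson. Distributed computation of large-scale graph problems. In *SODA*, 2015. arXiv:1311.6209.

[13] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8(1), 1999.

[14] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[15] S. Lovett. Recent advances on the log-rank conjecture in communication complexity. arXiv:1403.8106.

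[16] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 15(4), 1995.

[17] G. Pandurangan, P. Robinson, and M. Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. arXiv:1503.02353.

[18] G. Pandurangan, P. Robinson, and M. Scquizzato. On the distributed complexity of large-scale graph computations. arXiv:1602.08481.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[20] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[21] T. Sanders. On the Bogolyubov–Ruzsa lemma. *Anal. PDE*, 5(3), 2012.

[22] B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv preprint, 2023.

## A Proof of Lemma 4.1

Each leaf $w$ of $\Pi$ is a rectangle $B_w\times Z_w$ with $B_w\subseteq B$ and $Z_w\subseteq A\times C$. On it $g$ has a constant value $\mathrm{val}(w)$. We call $x=(a,c)$ a *pair* and write $g(x,b)$ for $g(a,b,c)$. Let $\mathcal L(x)=\{u:x\in Z_u\}$. For every pair $x$, the sets $B_u$ with $u\in\mathcal L(x)$ partition $B$.

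Let $\lambda$ be the law of $W$, let $\nu$ be the law of $\mathbf b$, and let $\nu_w$ be the law of $\mathbf b$ given $W=w$. Below, $w$ always ranges over the support of $\lambda$. Let $\nu^x$ and $\nu_w^x$ be the distributions that $\nu$ and $\nu_w$ induce on $\mathcal L(x)$.

Suppose first that some pair $x$ has $\mathbb E_{w\sim\lambda}\mathrm{TV}(\nu_w^x,\nu^x)\ge\delta$. Then Bob uses $s$ bits to announce the leaf $u\in\mathcal L(x)$ with $\mathbf b\in B_u$. By Pinsker's inequality, the information in this message about $W$ is $\mathbb E_w\mathrm{KL}(\nu_w^x\|\nu^x)\ge2\delta^2$, and we are done. So assume from now on that
$$\mathbb E_{w\sim\lambda}\mathrm{TV}(\nu_w^x,\nu^x)<\delta\quad\text{for every }x\in A\times C. \tag{5}$$
We fix the parameters
$$J=s/\delta^2,\qquad m=101s/\delta,\qquad \ell=s(m+1),\qquad\theta=\delta/(6s).$$

**No pair agrees with many random leaves.** Define
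$$e_w(x)=\Pr_{\beta\sim\nu_w}[g(x,\beta)\ne\mathrm{val}(w)],\qquad \Phi(w_1,\dots,w_J)=\min_{x\in A\times C}\ \sum_{j=1}^J e_{w_j}(x).$$
Note that $0\le\Phi\le J$.

LEMMA A.1. *If $W_1,\dots,W_J$ are independent samples from a distribution $\lambda'$ on the support of $\lambda$, then*
$$\tfrac1J\,\mathbb E\,\Phi(W_1,\dots,W_J)\ge\tfrac1{16}-2\delta-\mathrm{TV}(\lambda',\lambda).$$

*Proof.* There are too many pairs for a union bound, so we take one over leaves. For each leaf $u$ let
$$h_u(w)=\mathbf 1[\mathrm{val}(u)\ne\mathrm{val}(w)]\cdot\min\{1,\ \nu_w(B_u)/\nu(B_u)\},$$
with $h_u=0$ if $\nu(B_u)=0$. For all $x$ and $w$,
$$e_w(x)\ \ge\sum_{u\in\mathcal L(x)}\nu(B_u)h_u(w)\ \ge\sum_{u\in\mathcal L(x)}\nu(B_u)\mathbf 1[\mathrm{val}(u)\ne\mathrm{val}(w)]\ -\ \mathrm{TV}(\nu_w^x,\nu^x).$$
Each value of $g$ has probability at least $1/16$. By (5), the middle expression therefore has mean at least $1/16-\delta$ over $w\sim\lambda$. Its weights $\nu(B_u)$ sum to 1. Hence, simultaneously for all $x$,
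$$\frac1J\sum_j e_{W_j}(x)\ \ge\ \frac1{16}-\delta-\max_u\Big(\mathbb E_\lambda h_u-\frac1J\sum_jh_u(W_j)\Big).$$

The functions $h_u$ take values in $[0,1]$, so replacing $\mathbb E_\lambda$ by $\mathbb E_{\lambda'}$ changes the maximum by at most $\mathrm{TV}(\lambda',\lambda)$. After this replacement it is a maximum of at most $2^s$ centered averages of independent variables. By Hoeffding's lemma, its expectation is at most $\sqrt{s\ln2/(2J)}\le\delta$. ∎

**Tests.** Using public coins $R_0$, draw independent points $\beta_{j,w,i}\sim\nu_w$ for all $j\in[J]$, all $w$, and all $i\in[m]$. A pair $x$ *passes* the tuple $\vec w=(w_1,\dots,w_J)$ if $g(x,\beta_{j,w_j,i})=\mathrm{val}(w_j)$ for all $j$ and $i$. For fixed $x$ and $\vec w$,
$$\Pr_{R_0}[x\text{ passes }\vec w]=\prod_j(1-e_{w_j}(x))^m\le2^{-m\Phi(\vec w)}. \tag{6}$$

Let $\sigma_{j,w}(x)$ list the $m$ leaves that $x$ reaches in the protocols $\Pi_{\beta_{j,w,1}},\dots,\Pi_{\beta_{j,w,m}}$. Define
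$$Y_j=\big(W,\ \sigma_{j,W}(\mathbf a,\mathbf c)\big),$$
encoded as a string of $\ell$ bits. The players need not know $Y_j$. It has two properties that we will use.

- Every leaf listed in $\sigma_{j,W}(\mathbf a,\mathbf c)$ has output $\mathrm{val}(W)$. This holds because $(\mathbf a,\mathbf c)\in Z_W$ and $\beta_{j,W,i}\in B_W$.
- For fixed $R_0$, $j$ and $y=(w,\sigma)$, the set of pairs $x$ with $\sigma_{j,w}(x)=\sigma$ is a rectangle $A_{j,y}\times C_{j,y}$.

**The protocol.** The protocol proceeds in rounds. Let $\Omega_n$ consist of all coins and messages up to the end of round $n$, with $\Omega_0=R_0$.

In round $n+1$, Alice sends a tuple $Y^A=(Y^A_1,\dots,Y^A_J)$. Its entries are drawn independently, with $Y_j^A$ following the conditional law of $Y_j$ given $\mathbf a$ and $\Omega_n$. Bob sends $Y^C$, drawn in the same way given $\mathbf c$ and $\Omega_n$. He does not use $\mathbf b$.

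The players sample with fresh public coins. These coins list an independent sample for each possible value of $(\Omega_n,\mathbf a)$ and of $(\Omega_n,\mathbf c)$, with arbitrary entries for values of probability zero. Each player sends the appropriate entry.

Given $\Omega_n=\omega$, let $p_A^\omega$ and $p_C^\omega$ be the laws of $Y^A$ and $Y^C$. Let $p^\omega$ be the product of the conditional laws of $Y_1,\dots,Y_J$. These three distributions have the same marginals.

LEMMA A.2. *There is an $n\le2J\ell/\theta^2$ such that*
$$\mathbb E_{\omega\sim\Omega_n}\big[\mathrm{TV}(p_A^\omega,p^\omega)+\mathrm{TV}(p_C^\omega,p^\omega)\big]\le\theta.$$

*Proof.* The potential $\Psi_n=\sum_jH(Y_j\mid\Omega_n)$ lies in $[0,J\ell]$. Given $(\mathbf a,\Omega_n)$, the variables $Y_j$ and $Y_j^A$ have the same law, and each is independent of $Y^A_{<j}$. Hence
$$\Psi_n-\Psi_{n+1}\ \ge\ \sum_jI(Y_j;Y^A_{<j}\mid\Omega_n)=\sum_jI(Y^A_j;Y^A_{<j}\mid\Omega_n)=\mathbb E_\omega\,\mathrm{KL}(p_A^\omega\|p^\omega).$$
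The same holds for $p_C^\omega$. For some $n\le2J\ell/\theta^2$ we have $\Psi_n-\Psi_{n+1}\le\theta^2/2$. By the inequalities of Pinsker and Jensen, each of the two expected distances is then at most $\theta/2$. ∎

The protocol stops after this number $n$ of rounds. Its cost is $2J\ell n=O(J^2\ell^2/\theta^2)=O(s^8)$. Write $\Omega=\Omega_n=(R,\tau)$, where $R$ denotes all the coins and $\tau$ the messages. Let $\lambda_\omega$ be the law of $W$ given $\Omega=\omega$, and put
$$\Delta=\mathbb E_\omega\mathrm{TV}(\lambda_\omega,\lambda).$$
It remains to show that $\Delta\ge\delta$. Indeed, $W$ is independent of $R$, so Pinsker's inequality then gives $I(W;\tau\mid R)=I(W;\Omega)\ge2\delta^2$. Some fixed value of $R$ yields the required deterministic protocol.

**Assembling a new pair.** Consider the following experiment, which is used only in the analysis.

1. Draw $\Omega=\omega$ as in the protocol.
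2. Draw $(U,V)$ from a maximal coupling of $p_A^\omega$ and $p_C^\omega$.
3. Draw $a^*$ from the law of $\mathbf a$ given $\Omega=\omega$ and $Y^A=U$. Independently, draw $c^*$ from the law of $\mathbf c$ given $\Omega=\omega$ and $Y^C=V$.

Then $(\Omega,a^*,U)$ has the law of $(\Omega,\mathbf a,Y^A)$, and $(\Omega,c^*,V)$ has the law of $(\Omega,\mathbf c,Y^C)$. Lemma A.2 gives $\Pr[U\ne V]\le\theta$.

Let $\vec W$ be the tuple of leaves of $\Pi$ appearing in $U$. Under $p^\omega$ these leaves would be independent samples from $\lambda_\omega$. Lemmas A.1 and A.2 therefore give
$$\tfrac1J\,\mathbb E\,\Phi(\vec W)\ge\tfrac1{16}-2\delta-\Delta-\theta. \tag{7}$$

Each $U_j$ is a possible value of $Y_j$ given $\mathbf a=a^*$ and $\Omega$, so $a^*\in A_{j,U_j}$. Likewise $c^*\in C_{j,V_j}$. If $U=V$, then $(a^*,c^*)$ lies in all the rectangles $A_{j,U_j}\times C_{j,U_j}$. This has two consequences:
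$$U=V\ \Longrightarrow\ (a^*,c^*)\text{ passes }\vec W,\ \text{ and }U\text{ is determined by }(R_0,a^*,c^*,\vec W). \tag{8}$$

Next we show that the new pair depends only weakly on the coins.

LEMMA A.3. $I(R;a^*c^*)\le97sJ+2+2\theta J\ell$.

*Proof.* Given $\Omega$ and $U$, the variables $a^*$ and $c^*$ are independent. So
$$\begin{aligned}I(a^*;c^*\mid\Omega)&=I(a^*;U\mid\Omega)-I(a^*;U\mid c^*,\Omega)\\&=H(U\mid\Omega)-H(U\mid a^*,\Omega)-H(U\mid c^*,\Omega)+H(U\mid a^*,c^*,\Omega).\end{aligned}$$
The four terms satisfy
$$\begin{aligned}
H(U\mid\Omega)&\le\textstyle\sum_jH(Y_j\mid\Omega),\\
H(U\mid a^*,\Omega)&=\textstyle\sum_jH(Y_j\mid\mathbf a,\Omega),\\
H(U\mid c^*,\Omega)&\ge H(V\mid c^*,\Omega)-H(V\mid U)\ \ge\ \textstyle\sum_jH(Y_j\mid\mathbf c,\Omega)-1-\theta J\ell,\\
H(U\mid a^*,c^*,\Omega)&\le1+sJ+\theta J\ell.
\end{aligned}$$
The third line uses Fano's inequality. For the fourth, describe $U$ by stating whether $U=V$, and then giving $\vec W$ if so and all of $U$ if not. By (8) this description suffices.

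For each $j$ we also have
$$H(Y_j\mid\Omega)-H(Y_j\mid\mathbf a,\Omega)\le I(\mathbf a;\mathbf c\,Y_j\mid\Omega)\le I(\mathbf a;\mathbf c\mid\Omega)+H(Y_j\mid\mathbf c,\Omega).$$
Combining these estimates,
$$I(a^*;c^*\mid\Omega)\le J\cdot I(\mathbf a;\mathbf c\mid\Omega)+sJ+2+2\theta J\ell. \tag{9}$$

We now remove the conditioning on $\tau$. Since $\tau$ is a function of $(R,\mathbf a,\mathbf c)$,
$$I(\mathbf a;\mathbf c\mid R)-I(\mathbf a;\mathbf c\mid\Omega)=I(\mathbf a;\tau\mid R)+I(\mathbf c;\tau\mid R)-H(\tau\mid R).$$
For fixed $R$, the pairs that produce a given transcript form a rectangle. Both $a^*$ and $c^*$ are consistent with $\Omega$, so the protocol run on $(a^*,c^*)$ with coins $R$ also produces $\tau$. The displayed identity therefore holds for $(a^*,c^*)$ as well. Its right side is unchanged, because it depends only on the laws of $(\Omega,\mathbf a)$ and $(\Omega,\mathbf c)$. As $R$ is independent of the input, it follows that
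$$I(a^*;c^*\mid R)=I(a^*;c^*\mid\Omega)+I(\mathbf a;\mathbf c)-I(\mathbf a;\mathbf c\mid\Omega).$$
By (4) we have $I(\mathbf a;\mathbf c\mid\Omega)\le I(\mathbf a;\mathbf c)\le96s$. Together with (9), this gives
$$I(a^*;c^*\mid R)\le97sJ+2+2\theta J\ell.$$

Finally, each of $a^*$ and $c^*$ is on its own independent of $R$. Hence
$$I(R;a^*c^*)\le H(a^*)+H(c^*)-H(a^*c^*\mid R)=I(a^*;c^*\mid R).\qquad∎$$

**Completing the proof.** Define
$$F(R,x)=1+\sum_{\vec w}\mathbf 1[x\text{ passes }\vec w]\cdot2^{m\Phi(\vec w)}.$$
There are at most $2^{sJ}$ tuples $\vec w$. By (6), $\mathbb E_RF(R,x)\le2^{sJ+1}$ for every fixed $x$.

Put $x^*=(a^*,c^*)$. Let $Q$ be the joint law of $(R,x^*)$, and let $Q'$ be the product of its marginals. Jensen's inequality gives $\mathbb E_Q\log(F\,Q'/Q)\le\log\mathbb E_{Q'}F$, and hence
$$\mathbb E\log F(R,x^*)\le I(R;x^*)+sJ+1.$$
On the other hand, $\log F\ge0$ always, and by (8) we have $\log F(R,x^*)\ge m\Phi(\vec W)$ whenever $U=V$. With Lemma A.3 we obtain
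$$m\big(\mathbb E\,\Phi(\vec W)-\theta J\big)\le98sJ+3+2\theta J\ell\le101sJ+2\theta J\ell.$$

Divide by $mJ$, and use (7), $101s/m=\delta$ and $\ell\le2sm$. This gives
$$\tfrac1{16}-2\delta-\Delta-2\theta\le\delta+4\theta s.$$
Since $2\theta+4\theta s\le\delta$ and $1/16=8\delta$, we conclude that $\Delta\ge4\delta$. This proves Lemma 4.1. ∎
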